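# A Short Proof of the Asymptotic Theorem for Strong Robust GCV with Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong robust generalized cross-validation (R₁GCV) function for Tikhonov regularization when the error covariance is proportional to the $t$th power of the kernel matrix. Under smoothness, quadrature and spectral decay assumptions, with decay exponent $r>1$, a theorem of Lukas gives the rate of the minimizer of the strong robust risk. It also states that the shifted expected R₁GCV function tracks this risk near the minimizer. We give a short, self-contained proof for $-1/r<t<1-(1-1/r)^{1/2}$ under weaker hypotheses. The solution must lie outside the null space of the penalty, and the shift must use the true average error variance. The original statement also includes $-2<t\le-1/r$. We show that tracking fails in that range and find the correct rate of the minimizer there.

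**Subject Classifications:** 65J20, 65J22, 62G08

## 1 Introduction

Let $f_0$ be an unknown element of a Hilbert space $W$, observed through the data $y_i=L_if_0+\varepsilon_i$, $i=1,\ldots,n$. Here $L_if=Kf(x_i)$ for a compact operator $K$, and the errors have mean zero but may be correlated. The Tikhonov estimate $f_\lambda$ solves

$$
\text{minimize}\quad n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2 \tag{1.1}
$$

over $f\in W$, where $P$ is an orthogonal projection whose null space $N(P)$ has finite dimension $m\ge0$.

Write $Lf=(L_1f,\ldots,L_nf)^T$, define the influence matrix $A$ by $Ay=Lf_\lambda$, and put $\mu_1=n^{-1}\operatorname{tr}A$ and $\mu_{12}=-d\mu_1/d\lambda$. Generalized cross-validation (GCV) [11, 2] selects $\lambda$ by minimizing

$$
V(\lambda)=\frac{n^{-1}\|(I-A)y\|^2}{(1-\mu_1)^2}. \tag{1.2}
$$

Its tendency to undersmooth led to the robust versions in [10, 7, 8]. The R₁GCV method of [8] fixes $\gamma\in(0,1)$ and minimizes

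$$
\overline V_1(\lambda)=(\gamma+(1-\gamma)\mu_{12})V(\lambda). \tag{1.3}
$$

Let $ER(\lambda)=n^{-1}E\|Lf_\lambda-Lf_0\|^2$ be the prediction risk, and let $\sigma^2\nu$ be the average of the error variances. The strong robust risk is

$$
E\overline R_1(\lambda)=\gamma ER(\lambda)+(1-\gamma)\sigma^2\nu\mu_{12}(\lambda). \tag{1.4}
$$

For white noise, Lukas [8] showed that $E\overline V_1-\gamma\sigma^2\nu$ is asymptotic to $E\overline R_1$ near the minimizer of the latter. His main theorem in [9], Theorem 4.3, extends this to a covariance model with correlation parameter $t$. It also locates the minimizer and compares it with the optimal parameters for two other risks. We know of no other proof of that theorem. Like those results, ours concerns the expected criterion. The random minimizer of GCV is analyzed in [5], for spectral cut-off with independent errors.

The proof in [9] imports bias and trace estimates from [6] and uses assumed estimates for a family of weighted traces. It minimizes a three-term model of the risk, derives an exact formula for the relative tracking error, and bounds that formula by six terms.

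The proof here imports no estimates. Of that family of traces it assumes only the estimate for $\mu_{12}$, and it bounds the others by one integration and Chebyshev's sum inequality. The bias is estimated by substituting two elements into the normal equations. Tracking then follows by multiplying out (1.3), and the minimizer is located by comparison with a single value of the risk.

Several of the ingredients are familiar. The expansion of $EV$ goes back to Craven and Wahba [2]. The upper bound on the bias adapts the energy argument for smoothing splines and sampled inverse problems; see [3, Sections 4 and 5] and [1, Theorem 2.3]. The lower bound is an instance of the saturation of Tikhonov regularization [4]. Chebyshev's inequality is used for a different purpose in [9, Section 3], and a similar comparison of risk values occurs in the proof of [9, Theorem 4.1].

The statement in [9] cannot be proved exactly as written. It needs three corrections, each of which we show to be necessary.

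1. One must assume $Pf_0\ne0$, as the original proof does implicitly.
2. The definition of $\nu$ must include the scale factor $k^t$ of the covariance model. Nothing changes if $k=1$ or $t=0$.
3. In the range $-2<t\le-1/r$ the tracking assertion is false, and so is the stated rate unless $t=-1/r$. The oversmoothing assertion remains true.

All the remaining assertions of the theorem are proved below.

Section 2 gives the spectral representation. Section 3, which is not used later, gives a direct calculation for the finite sample result [9, Theorem 3.4]. Section 4 contains the proof of the main theorem, Theorem 4.1. Section 5 treats $t\le-1/r$ and justifies the corrections.

## 2 Representation of the R₁GCV function

Suppose that the $L_i$ are bounded and that $N(L)\cap N(P)=\{0\}$. Then (1.1) has a unique solution, which is linear in $y$ [12]. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $(LN(P))^\perp$. Let $\bar\lambda_1,\ldots,\bar\lambda_{n-m}\ge0$ be the eigenvalues of $T=n^{-1}\Pi LPL^*\Pi$ on this subspace. As in [9], we suppose they are not all zero.

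The normal equations are $L^*(I-A)y=n\lambda Pf_\lambda$. Hence the residual lies in the range of $\Pi$, and $\Pi y=(I+\lambda^{-1}T)(I-A)y$. So there is an orthonormal basis of $\mathbb R^n$, independent of $\lambda$, in which $A$ is diagonal with entries $1$ ($m$ times) and

$$
a_i=\frac{\bar\lambda_i}{\bar\lambda_i+\lambda},\qquad i=1,\ldots,n-m.
$$

Sums involving these eigenvalues run from $1$ to $n-m$. We have

$$
\mu_1=n^{-1}\Big(m+\sum a_i\Big),\qquad
\mu_{12}=n^{-1}\sum\frac{\bar\lambda_i}{(\bar\lambda_i+\lambda)^2}. \tag{2.1}
$$

Let $\hat y_i$ and $\hat g_i$ be the corresponding coordinates of $n^{-1/2}y$ and $n^{-1/2}Lf_0$. The squared bias is

$$
b^2(\lambda)=n^{-1}\|(I-A)Lf_0\|^2=\sum\hat g_i^2(1-a_i)^2. \tag{2.2}
$$

It is nondecreasing in $\lambda$ and is at most $n^{-1}\|Lf_0\|^2$.

## 3 Behavior at $\lambda=0$

Values at $0$ are understood as limits from the right, and in this section $\gamma=1$ is allowed. The following is [9, Theorem 3.4], with the necessary conditions on the data made explicit.

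**Theorem 3.1** *If $\bar\lambda_i=0$ and $\hat y_i\neq0$ for some $i$, then $\overline V_1'(0)<0$. If all the $\bar\lambda_i$ are positive and some $\hat y_i\ne0$, put*

$$
M=\mu_{12}(0),\qquad
S=\frac{\sum\hat y_i^2\bar\lambda_i^{-3}\,\sum\bar\lambda_i^{-1}}{\sum\hat y_i^2\bar\lambda_i^{-2}\,\sum\bar\lambda_i^{-2}}.
$$

*Then $\overline V_1'(0)<0$ for every $\gamma\in(0,1]$ if $S>1$, and for $\gamma<SM/(1-S+SM)$ if $S\le1$.*

**Proof.** In the first case, the numerator of (1.2) is positive and has zero derivative at $0$. The denominator is positive and has positive derivative there. Since $\gamma+(1-\gamma)\mu_{12}$ is positive and nonincreasing, $\overline V_1'(0)<0$.

In the second case, $V=n^2\sum\hat y_i^2z_i^2/(\sum z_i)^2$ with $z_i=(\bar\lambda_i+\lambda)^{-1}$. Put $\kappa=2\sum\bar\lambda_i^{-2}/\sum\bar\lambda_i^{-1}$. Then $V'(0)=\kappa(1-S)V(0)$ and $\mu_{12}'(0)=-\kappa M$, so

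$$
\overline V_1'(0)=\kappa V(0)\,[\gamma(1-S)-(1-\gamma)SM].
$$

Both claims follow from the sign of the bracket. □

## 4 Asymptotic analysis

We write $X\lesssim Y$ if $X\le cY$ for all large $n$, with $c$ independent of $n$ and $\lambda$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. Let $G$ be the limiting distribution of the points $x_i\in[0,1]$.

**Assumption 4.1** The operator $K:W\to L^2(G)$ is injective and compact with dense range. The conditions of Section 2 hold for all large $n$.

The smoothness scale is that of [6, 9]. Take a basis $\{\psi_i\}$ of $W$ with $P\psi_i=\tau_iK^*K\psi_i$, $\tau_i\ge0$, normalized so that the $K\psi_i$ are orthonormal in $L^2(G)$. With $f^{[i]}=(Kf,K\psi_i)_{L^2(G)}$, the space $W_\rho$ has norm given by

$$
\|f\|_\rho^2=\sum_{i\ge1}(1+\tau_i)^\rho (f^{[i]})^2.
$$

For $f,u\in W$ we have $\|f\|_0=\|Kf\|_{L^2(G)}$ and $(Pf,Pu)_W=\sum_{i\ge1}\tau_if^{[i]}u^{[i]}$. Put $\langle f,u\rangle_n=n^{-1}(Lf)^TLu$.

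**Assumption 4.2** There are $s\in(0,1)$, $\rho_1,\ldots,\rho_J\in[0,s]$ and $d_n\to0$ such that

$$
|(Kf,Ku)_{L^2(G)}-\langle f,u\rangle_n|\le d_n\sum_{j=1}^J\|f\|_{\rho_j}\|u\|_{s-\rho_j},\qquad f,u\in W.
$$

**Assumption 4.3** The errors have mean zero. Their covariance matrix $C$ is diagonal in the basis of Section 2, with entries $\sigma^2$ ($m$ times) and $\sigma^2c_i$, where $c_i=(k\bar\lambda_i)^t$. Here $\sigma>0$, $k>0$ and $t$ are fixed. It is understood that $c_i=1$ if $t=0$, and that all $\bar\lambda_i>0$ if $t<0$.

The noise is red for $t>0$ and blue for $t<0$. The average variance is $\sigma^2\nu$, where $\nu=n^{-1}(m+\sum c_i)$.

**Assumption 4.4** There are $r>1$ and a positive sequence $\alpha_n'\to0$ such that $\nu\approx n^{-rt}$ and

$$
\mu_{12}(\lambda)\approx n^{-1}\min\{\lambda^{-1-1/r},\lambda^{-2}\},\qquad \lambda\ge\alpha_n'.
$$

All of these are among the hypotheses of [9, Theorem 4.3]. In particular, Assumption 4.3 is the covariance model of [9] in diagonal form. Assumption 4.4 consists of Assumption 4.7 and the case $p=1$ of Assumption 4.6 there.

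Define

$$
v=n^{-1}\Big(m+\sum c_ia_i^2\Big),\qquad w=n^{-1}\Big(m+\sum c_ia_i\Big).
$$

Since $0\le a_i\le1$, we have $0\le v\le w$. Splitting the risk and the expected residual into bias and variance, and expanding $\operatorname{tr}C(I-A)^2$, gives

$$
ER=b^2+\sigma^2v,\qquad EV=\frac{\sigma^2\nu+ER-2\sigma^2w}{(1-\mu_1)^2}. \tag{4.1}
$$

### 4.1 Trace and bias estimates

The first lemma controls the unwanted terms in (4.1) by $\mu_{12}$.

**Lemma 4.1** *Suppose that Assumptions 4.1, 4.3 and 4.4 hold and $t<1/r$. Then, for $\alpha_n'\le\lambda\le1$,*

$$
\mu_1\lesssim\lambda\mu_{12},\qquad
w\lesssim
\begin{cases}
\lambda^{1+t}\mu_{12},&t\ge0,\\
\lambda\nu\mu_{12},&t<0.
\end{cases}
$$

**Proof.** Let $0\le p<1/r$. Keeping only the part $x\ge\lambda+\bar\lambda_i$ of the integral, we get

$$
\int_\lambda^\infty\frac{x^p\,\bar\lambda_i}{(\bar\lambda_i+x)^2}\,dx
\ge\frac{\bar\lambda_i^{1+p}}{2\bar\lambda_i+\lambda}
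\ge\tfrac12\bar\lambda_i^pa_i.
$$

Summing over $i$ and using Assumption 4.4 gives

$$
n^{-1}\Big(m+\sum\bar\lambda_i^pa_i\Big)
\le\frac mn+2\int_\lambda^\infty x^p\mu_{12}(x)\,dx
\lesssim n^{-1}\lambda^{p-1/r}\approx\lambda^{1+p}\mu_{12}(\lambda).
$$

The choice $p=0$ bounds $\mu_1$, and the choice $p=t$ bounds $w$ when $t\ge0$.

If $t<0$, then $(c_i-c_j)(a_i-a_j)\le0$ for all $i,j$. Summing gives Chebyshev's inequality

$$
(n-m)\sum c_ia_i\le\sum c_i\sum a_i\le n\nu\sum a_i.
$$

As $\nu\gtrsim1$, it follows that $w\lesssim\nu\mu_1\lesssim\lambda\nu\mu_{12}$. □

The second lemma is needed only to locate the minimizer.

**Lemma 4.2** *Suppose that Assumptions 4.1 and 4.2 hold, $f_0\in W_2$ and $Pf_0\ne0$. Let $\alpha_n\to0$ be positive with $d_n^2\alpha_n^{-s}\to0$. Then $b(\lambda)\approx\min\{1,\lambda\}$ for $\lambda\ge\alpha_n$.*

**Proof.** Let $\alpha_n\le\lambda\le1$ and $h=f_0-Ef_\lambda$, so that $b^2=\langle h,h\rangle_n$. Taking expectations in the normal equations gives

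$$
\langle h,u\rangle_n+\lambda(Ph,Pu)_W=\lambda(Pf_0,Pu)_W,\qquad u\in W. \tag{4.2}
$$

Put $N^2=\|h\|_0^2+\lambda\|Ph\|_W^2$. For $0\le\rho\le1$ we have $\lambda^\rho(1+\tau_i)^\rho\le1+\lambda\tau_i$, and so $\|h\|_\rho\le\lambda^{-\rho/2}N$. For large $n$, Assumption 4.2 therefore gives

$$
\big|b^2-\|h\|_0^2\big|\le Jd_n\lambda^{-s/2}N^2\le\tfrac12N^2.
$$

Taking $u=h$ in (4.2) and using the Cauchy–Schwarz inequality, we obtain

$$
\tfrac12N^2\le b^2+\lambda\|Ph\|_W^2=\lambda(Pf_0,Ph)_W\le\lambda\|f_0\|_2\|h\|_0\le\lambda\|f_0\|_2N.
$$

Hence $N\lesssim\lambda$ and $b^2\le\lambda(Pf_0,Ph)_W\lesssim\lambda^2$.

Now take $u=f_0$ in (4.2). Since $\langle f_0,f_0\rangle_n\lesssim1$ by Assumption 4.2,

$$
\lambda\|Pf_0\|_W^2=\langle h,f_0\rangle_n+\lambda(Ph,Pf_0)_W\lesssim b+\lambda^2.
$$

Thus $b\approx\lambda$ on $[\alpha_n,\lambda_0]$ for some fixed $\lambda_0>0$. For $\lambda\ge\lambda_0$, (2.2) gives $1\lesssim b(\lambda_0)\le b(\lambda)\lesssim1$. □

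### 4.2 The tracking theorem for R₁GCV

Define

$$
\ell_n=n^{-r(1+rt)/(3r+1)},\qquad
\lambda^*=(\sigma^2/n)^{r/((2-t)r+1)},\qquad
\lambda_W^*=(\sigma^2/n)^{r/((3-t)r+1)}.
$$

The first is denoted $\lambda^*_{\overline R_1}$ in [9]. The other two are the rates given there for the prediction risk and the $W$ norm risk. We use only their definitions.

**Theorem 4.1** *Suppose that Assumptions 4.1–4.4 hold, $f_0\in W_2$ and $Pf_0\ne0$. Let $\alpha_n\to0$ be positive with $d_n^2\alpha_n^{-s}\to0$, and assume that $\ell_n\ge\beta_n\equiv\max\{\alpha_n,\alpha_n'\}$. If*

$$
-1/r<t<1-(1-1/r)^{1/2}, \tag{4.3}
$$

*then the following hold as $n\to\infty$.*

*(a) For each fixed $c\ge1$, uniformly for $\ell_n/c\le\lambda\le c\ell_n$,*

$$
E\overline V_1(\lambda)-\gamma\sigma^2\nu=E\overline R_1(\lambda)(1+o(1)). \tag{4.4}
$$

*(b) The minimum of $E\overline R_1$ on $[\beta_n,\infty)$ is attained, and every minimizer satisfies $\lambda_{\overline R_1}\approx\ell_n$. In particular, (4.4) holds within any fixed factor of $\lambda_{\overline R_1}$.*

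*(c) For large $n$, we have $\lambda^*<\lambda_{\overline R_1}<\lambda_W^*$ if $t>0$, $\lambda_{\overline R_1}\approx\lambda_W^*$ if $t=0$, and $\lambda_{\overline R_1}>\lambda_W^*$ if $t<0$.*

**Proof.** The lower bound in (4.3) says that $\ell_n\to0$. The upper bound is the smaller root of $rt^2-2rt+1$, and this polynomial is negative at $t=1/r$. Hence

$$
t<1/r\qquad\text{and}\qquad \eta\equiv\frac{r(rt^2-2rt+1)}{3r+1}>0.
$$

At $\lambda=\ell_n$, Assumption 4.4 gives

$$
\nu\mu_{12}\approx\ell_n^2,\qquad
\mu_{12}\approx n^{-r(2-rt-t)/(3r+1)},\qquad
\ell_n^{1+t}/\nu\approx n^{-\eta}. \tag{4.5}
$$

Since $rt+t<2$, these estimates and Lemma 4.1 show that, at $\lambda=\ell_n$,

$$
\mu_{12}=o(1),\qquad \mu_1=o(\mu_{12}),\qquad w=o(\nu\mu_{12}). \tag{4.6}
$$

(a) Changing $\lambda$ by a factor of at most $c$ changes each summand of $\mu_1$, $\mu_{12}$ and $w$ by a factor of at most $c^2$. So (4.6) holds uniformly on $[\ell_n/c,c\ell_n]$. There (4.1) becomes

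$$
EV=(\sigma^2\nu+ER-2\sigma^2w)(1+O(\mu_1))=\sigma^2\nu+(1+o(1))ER+o(\nu\mu_{12}).
$$

Multiplying by $\gamma+(1-\gamma)\mu_{12}$ gives

$$
E\overline V_1=\gamma\sigma^2\nu+\gamma ER+(1-\gamma)\sigma^2\nu\mu_{12}+o(ER+\nu\mu_{12}),
$$

which is (4.4).

(b) By Lemma 4.2, (4.5), (4.6) and $v\le w$, we have $E\overline R_1(\ell_n)\lesssim\ell_n^2$. Suppose that $\lambda\ge\beta_n$ and $E\overline R_1(\lambda)\le E\overline R_1(\ell_n)$. The bias term gives $\min\{1,\lambda^2\}\lesssim\ell_n^2$, so $\lambda\lesssim\ell_n$. The term $\nu\mu_{12}$ then gives $\ell_n^2(\ell_n/\lambda)^{1+1/r}\lesssim\ell_n^2$, so $\lambda\gtrsim\ell_n$. The set of these $\lambda$ is thus compact, and it contains $\ell_n$. Continuity of the risk now gives (b).

(c) Direct multiplication of the exponents gives

$$
\ell_n\approx(\lambda^*)^{1-\eta},\qquad
\ell_n\approx(\lambda_W^*)^{1+r^2t(3-t)/(3r+1)}.
$$

Both $\lambda^*$ and $\lambda_W^*$ tend to $0$, $\eta$ is positive, and $t(3-t)$ has the sign of $t$. So (c) follows from (b). □

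Note that [9] requires $f_0\in W_3$ and $d_n^2\alpha_n^{-(s+1+1/r)}\to0$, which imply the conditions used here. Note also that the proof of (a) uses neither Assumption 4.2 nor any smoothness of $f_0$ beyond $f_0\in W$.

## 5 Necessity of the corrections

Nothing in this section is needed for Theorem 4.1.

If $Pf_0=0$, then $b=0$. The risk $E\overline R_1$ is then strictly decreasing and has no minimizer.

In [9], $\nu$ is defined as $n^{-1}(m+\sum\bar\lambda_i^t)$, without the factor $k^t$. This has the same order as our $\nu$, so parts (b) and (c) of Theorem 4.1 hold with either definition. However, if $k^t\ne1$, the two shifts differ by a quantity of order $\nu$. Near its minimizer, either version of the risk is of order $\nu\mu_{12}=o(\nu)$. So (4.4) fails if the factor is omitted.

It remains to consider strongly blue noise, for which $\ell_n$ does not tend to $0$.

**Theorem 5.1** *Suppose that the hypotheses of Theorem 4.1 hold with (4.3) replaced by $t\le-1/r$, and put $\delta_n=n^{-1-rt}\ge1$. For large $n$, the minimum of $E\overline R_1$ on $[\beta_n,\infty)$ is attained. Every minimizer satisfies $\lambda_{\overline R_1}\approx\delta_n$, and at this point*

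$$
E\overline V_1-\gamma\sigma^2\nu-E\overline R_1\gtrsim E\overline R_1.
$$

**Proof.** The argument $\infty$ denotes the limit as $\lambda\to\infty$. Lemma 4.2 gives $b(\infty)\approx1$, and hence $E\overline R_1(\infty)\approx1$. Also $\nu\mu_{12}\gtrsim\lambda^{-1-1/r}$ on $[\beta_n,1]$. We can therefore fix $\lambda_0>0$ so small that, for large $n$,

$$
E\overline R_1>E\overline R_1(\infty)\ \text{ on }[\beta_n,\lambda_0],\qquad b^2(\infty)-b^2(\lambda_0)\approx1.
$$

From now on let $\lambda\ge\lambda_0$. Letting $\lambda\to\infty$ in Assumption 4.4 shows that $\sum\bar\lambda_i\approx1$. Thus $a_i\approx\bar\lambda_i/\lambda$ uniformly in $i$, and $\mu_1\approx n^{-1}(m+1/\lambda)$. Moreover,

$$
b^2(\infty)-b^2(\lambda)=\sum\hat g_i^2a_i(2-a_i)\approx\lambda^{-1}\sum\hat g_i^2\bar\lambda_i\approx\lambda^{-1},
$$

where the last estimate follows by evaluating the preceding one at $\lambda_0$.

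For $x,\epsilon>0$ we have $x^{1+t}\le\epsilon x^t+\epsilon^tx$, as one sees from the cases $x\le\epsilon$ and $x>\epsilon$. With $\epsilon=n^{-(1+r)/2}$, this gives $\sum c_i\bar\lambda_i\lesssim\epsilon n\nu+\epsilon^t=o(\nu)$. Since $\nu\approx n\delta_n\to\infty$, it follows that

$$
v-m/n=o(\delta_n/\lambda^2),\qquad w=o(\nu\mu_1), \tag{5.1}
$$

uniformly for $\lambda\ge\lambda_0$. Consequently

$$
E\overline R_1(\lambda)-E\overline R_1(\infty)=-\frac{p_n(\lambda)}{\lambda}+\frac{q_n(\lambda)\delta_n}{\lambda^2},
\qquad p_n\approx1,\quad q_n\approx1.
$$

At a sufficiently large fixed multiple of $\delta_n$, this difference is at most $-c/\delta_n$ for some $c>0$. Any $\lambda$ at which it is at most $-c/\delta_n$ satisfies both $p_n/\lambda\ge c/\delta_n$ and $p_n/\lambda\ge q_n\delta_n/\lambda^2$, so $\lambda\approx\delta_n$. This proves the assertions about the minimizer.

Finally, $(1-\mu_1)^{-2}\ge1+2\mu_1$ and $\mu_1\le1$. So (4.1) and (5.1) give, for large $n$,

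$$
EV\ge\sigma^2\nu+ER+\sigma^2(2\nu\mu_1-6w)\ge\sigma^2\nu+ER+\sigma^2\nu\mu_1.
$$

Multiplying by $\gamma+(1-\gamma)\mu_{12}$, we obtain at $\lambda=\lambda_{\overline R_1}$

$$
E\overline V_1-\gamma\sigma^2\nu-E\overline R_1\ge\gamma\sigma^2\nu\mu_1\gtrsim\delta_n/\lambda\approx1.
$$

At the same point $E\overline R_1\le E\overline R_1(\infty)\lesssim1$, which completes the proof. □

Thus (4.4) fails at the minimizer whenever $t\le-1/r$. Since $\ell_n=\delta_n^{r/(3r+1)}$, the relation $\lambda_{\overline R_1}\approx\ell_n$ holds at $t=-1/r$ and fails for smaller $t$. The inequality $\lambda_{\overline R_1}>\lambda_W^*$ holds for large $n$ throughout this range, because $\lambda_W^*\to0$.

These cases do occur under the full hypotheses of [9]. Let $W$ consist of the real $1$-periodic functions with

$$
\|f\|_W^2=\sum_{l\in\mathbb Z}(1+|l|)^4|\hat f(l)|^2<\infty,
$$

where $\hat f(l)$ are the Fourier coefficients. Let $K$ be the inclusion in $L^2(0,1)$, and take $P=I$, $x_i=i/n$ and $f_0(x)=\cos2\pi x$. The reproducing kernel is bounded and $\tau_i\approx i^4$, so $r=4$.

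The matrix $T$ is circulant, with eigenvalues

$$
\sum_{l\equiv j\ (\mathrm{mod}\ n)}(1+|l|)^{-4}\approx(1+|j|)^{-4},\qquad -n/2<j\le n/2.
$$

In decreasing order these satisfy $\bar\lambda_i\approx i^{-4}$. Comparison of sums with integrals gives Assumptions 4.6 and 4.7 of [9], with $\alpha_n'=1/n$. The quadrature error for $fu$ is at most $n^{-1}\int_0^1|(fu)'|$, so our Assumption 4.2 holds with $s=1/2<1-1/r$, $\{\rho_j\}=\{0,1/2\}$ and $d_n=2\pi/n$.

For $\alpha_n=1/n$ we have $d_n^2\alpha_n^{-(s+1+1/r)}\to0$, and $\ell_n\ge\beta_n$ for every $t<1/4$. Gaussian errors with the covariance in Assumption 4.3 complete the example.
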